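\documentclass[authoryear,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Gr}{\mathrm{Gr}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}
\title{Information design possibility set: a variance argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Let $\mathcal{V}(\mu)$ collect the expected values of $n$ continuous functions of the posterior that information can produce from a prior $\mu$ on a finite set $X$. Zhong (2018) proved that a continuous objective has a maximizer on any non-empty closed part of $\mathcal{V}(\mu)$, and that $(n+1)\abs{X}$ signals implement it. I give a self-contained proof, with the smaller bound $\abs{X}+n$, that consists of one linear dependence and one variance computation. It uses no theorem of convex analysis and no topology on measures. The bound on faces of $\mathcal{V}(\mu)$ and continuity in the prior follow in a few lines each.
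\end{abstract}
\end{frontmatter}

\section{Introduction}

Fix a finite set $X\neq\emptyset$ of states. Write $\Delta(X)\subset\mathbb{R}^{\abs{X}}$ for the simplex of beliefs and $\Delta^2(X)$ for the Borel probability measures on it. Take continuous maps $V=(V^1,\dots,V^n):\Delta(X)\to\mathbb{R}^n$ and $f:\mathbb{R}^n\to\mathbb{R}$, where $n\ge1$. Given a prior $\mu$ and a closed set $D(\mu)\subset\mathbb{R}^n$, a designer picks the distribution $P$ of the posterior $\nu$ to solve
\begin{equation}\label{eqn:P}
\sup_{P\in\Delta^2(X)} f\left(E_P[V]\right)\qquad\text{s.t.}\qquad E_P[V]\in D(\mu),\quad E_P[\nu]=\mu .
\end{equation}
Maximizing a single expectation subject only to $E_P[\nu]=\mu$ is the concavification problem of \citet{AMS} and \citet{KG}. The main theorem of \citet[Theorem 1]{Zhong} says that whenever (\ref{eqn:P}) is feasible, it has a solution with at most $(n+1)\abs{X}$ posteriors. His proof goes through the theorems of Prokhorov, Krein--Milman, Straszewicz and Carath\'eodory.

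The shortest route I know in the literature works with the convex hull of the graph of $V$. Versions of it appear in \citet{LT}, \citet{DSk} and \citet[Theorem 1 and Corollary 1]{DSm}, and it gives the bound $\abs{X}+n$. Applied to (\ref{eqn:P}), it rests on three results. The first is that the mean of a Borel measure on the graph lies in the hull, which is proved with supporting hyperplanes \citep{BT} or by discretizing the measure. The second is Carath\'eodory's theorem, and the third is that the hull of a compact set is compact. Another route studies extreme points of sets of measures; see \citet{HKW} for a recent simplification.

I do not form the convex hull. I start from the outcomes that $\abs{X}+n$ signals can produce, which are evidently a compact set, and take the one nearest to the outcome of a given $P$. A linear dependence makes room for one more signal. Give that signal probability $\varepsilon$ and draw its posterior from $P$. On average, the squared distance loses a fraction of order $\varepsilon$ and gains a variance term of order $\varepsilon^2$. So the distance was zero. There is no hyperplane, no discretization of $P$ and no induction, and I do not need to know that the set of outcomes is convex.

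The ingredients are classical. Lemma \ref{lem:drop} is one elimination step from the usual proof of Carath\'eodory's theorem. The variance computation is Maurey's \citep{Pisier}, in the incremental form of \citet{Jones} and \citet{Barron}, where it yields rates of approximation. Improving a nearest point by exchanging a generator is the idea of \citet{Wilhelmsen} for quadrature and of \citet{Barany} for the colorful Carath\'eodory theorem. Lemma \ref{lem:main} itself is a case of the Richter--Tchakaloff theorem. I claim only the shorter derivation, and none of the bounds.

Section \ref{sec:set} describes the possibility set and Section \ref{sec:thm} proves the theorem. The whole proof is Lemma \ref{lem:drop}, Lemma \ref{lem:main} and the paragraph after Theorem \ref{thm:main}. The other results are supplements: they recover Zhong's two structural lemmas and identify the best possible bound. Section \ref{sec:app} revisits two of his applications.

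\section{Information possibility set}\label{sec:set}

Notation: $N=\abs{X}+n$, $\Phi(\nu)=(\nu,V(\nu))\in\mathbb{R}^N$, and $\norm{\cdot}$ is the Euclidean norm. An \emph{$m$-mixture} is a vector $\sum_{j=1}^m p_j\Phi(\nu_j)$, where $p$ is a probability vector and $\nu_1,\dots,\nu_m\in\Delta(X)$. Zero weights and repeated beliefs are allowed.

\begin{defi}
$P\in\Delta^2(X)$ \emph{implements} $v$ at $\mu$ if $E_P[\Phi]=(\mu,v)$. The possibility set $\mathcal{V}(\mu)$ consists of all $v$ implementable at $\mu$. Its graph is therefore
\[
\Gr(\mathcal{V})=\left\{E_P[\Phi]\ \middle|\ P\in\Delta^2(X)\right\}.
\]
\end{defi}

\begin{lem}\label{lem:drop}
If $\Phi(\nu_1),\dots,\Phi(\nu_m)$ are linearly dependent, then any mixture of them is a mixture of $m-1$ of them.
\end{lem}
\begin{proof}
Let $p$ be the weights, and let $\sum c_j\Phi(\nu_j)=0$ with $c\neq0$. Adding up the first $\abs{X}$ coordinates gives $\sum c_j=0$, so some $c_j$ is positive. Put $t=\min\{p_j/c_j\mid c_j>0\}$. Then $p-tc$ is a probability vector with a zero entry, and it gives the same mixture.
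\end{proof}

\begin{lem}\label{lem:main}
$\Gr(\mathcal{V})$ equals the set $S$ of $N$-mixtures, and it is compact.
\end{lem}
\begin{proof}
$S$ is a continuous image of a product of simplices, so it is compact. Clearly $S\subset\Gr(\mathcal{V})$. Conversely, let $b=E_P[\Phi]$ and let $y$ be a point of $S$ nearest to $b$. Any $N+1$ vectors in $\mathbb{R}^N$ are dependent, so Lemma \ref{lem:drop} gives $(1-\varepsilon)y+\varepsilon\Phi(\nu)\in S$ for all $\nu\in\Delta(X)$ and $\varepsilon\in(0,1)$. None of these points is closer to $b$ than $y$ is. Averaging over $\nu$,
\begin{align*}
\norm{y-b}^2&\le E_P\norm{(1-\varepsilon)(y-b)+\varepsilon(\Phi(\nu)-b)}^2\\
&=(1-\varepsilon)^2\norm{y-b}^2+\varepsilon^2E_P\norm{\Phi(\nu)-b}^2,
\end{align*}
because $\Phi(\nu)-b$ has mean zero. Thus $(2-\varepsilon)\norm{y-b}^2\le\varepsilon E_P\norm{\Phi(\nu)-b}^2$. Since $\Phi$ is bounded, letting $\varepsilon\to0$ gives $b=y\in S$.
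\end{proof}

The main theorem needs nothing more. The next two lemmas complete the description of $\mathcal{V}$ in \citet[Lemmas 1 and 3]{Zhong}, where the bound on a $k$-dimensional face is $(k+1)\abs{X}$. Both $\Gr(\mathcal{V})$ and $\mathcal{V}(\mu)$ are convex, because $E_P[\Phi]$ is affine in $P$. A \emph{face} of $\mathcal{V}(\mu)$ is a convex subset that contains any segment of $\mathcal{V}(\mu)$ whose midpoint it contains. The following dimension count is of the kind used by \citet{Dubins}, \citet{Klee} and \citet{HKW}.

\begin{lem}\label{lem:face}
If $v$ lies in a $k$-dimensional face $F$ of $\mathcal{V}(\mu)$, then some $P$ with $\abs{\supp(P)}\le\abs{X}+k$ implements $v$ at $\mu$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:main} we can write $(\mu,v)=\sum_{j=1}^m p_j\Phi(\nu_j)$. Take $m$ minimal. Then all $p_j>0$, and the $\Phi(\nu_j)$ are independent by Lemma \ref{lem:drop}. The space
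\[
W=\Big\{c\in\mathbb{R}^m\ \Big|\ \sum c_j\nu_j=0\Big\}
\]
has dimension at least $m-\abs{X}$. By independence, $L(c)=\sum c_jV(\nu_j)$ is injective on $W$. Each $c\in W$ has $\sum c_j=0$, so for small $\varepsilon>0$ the weights $p\pm\varepsilon c$ are probability vectors. They implement $v\pm\varepsilon L(c)$ at $\mu$, and both points lie in $F$ since their midpoint does. Hence $L(W)\subset\mathrm{span}(F-v)$, and $m-\abs{X}\le k$.
\end{proof}

\begin{lem}\label{lem:cont}
The correspondence $\mu\mapsto\mathcal{V}(\mu)$ is continuous.
\end{lem}
\begin{proof}
It is upper hemicontinuous because its graph is compact. For lower hemicontinuity I use a standard device for polytopes \citep[cf.][]{GKR}. Let $P$ implement $v$ at $\mu$. For another prior $\mu'$, put
\[
\alpha=\min\left\{\mu'(x)/\mu(x)\ \middle|\ \mu(x)>0\right\}.
\]
The vector $\mu'-\alpha\mu$ is non-negative with total mass $1-\alpha$. So $\alpha\in[0,1]$ and $\mu'=\alpha\mu+(1-\alpha)\eta$ for some $\eta\in\Delta(X)$. Then $\alpha P+(1-\alpha)\delta_\eta$ implements $\alpha v+(1-\alpha)V(\eta)$ at $\mu'$. As $\mu'\to\mu$ we have $\alpha\to1$, and this vector tends to $v$ because $V$ is bounded.
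\end{proof}

\section{Main theorem}\label{sec:thm}

\subsection{Existence and finite support}

\begin{thm}\label{thm:main}
Let $X$ be finite, $V$ and $f$ continuous, $\mu\in\Delta(X)$ and $D(\mu)$ closed. If $\mathcal{V}(\mu)\cap D(\mu)\neq\emptyset$, then (\ref{eqn:P}) has a solution $P^*$ with
\[
\abs{\supp(P^*)}\le\abs{X}+n\le(n+1)\abs{X}.
\]
\end{thm}
\begin{proof}
The vectors $E_P[V]$ with $P$ feasible form the non-empty set $\mathcal{V}(\mu)\cap D(\mu)$, which is compact by Lemma \ref{lem:main}. Let $v^*$ maximize $f$ on it. By the same lemma, $(\mu,v^*)=\sum_{j=1}^N p_j\Phi(\nu_j)$ for some probability vector $p$ and beliefs $\nu_j$. Then $P^*=\sum_{j=1}^Np_j\delta_{\nu_j}$ solves (\ref{eqn:P}).
\end{proof}

Zhong goes on to derive multiplier conditions and a maximum theorem from the properties of $\mathcal{V}$ established above. I do not revisit those deductions.\footnote{The maximum theorem, his Theorem 5, needs a further hypothesis, such as lower hemicontinuity of $\mathcal{V}(\mu)\cap D(\mu)$. With two states, identify beliefs with $[0,1]$ and take $V(\nu)=\nu(1-\nu)$, $f(v)=v$ and $D\equiv\{0,1/4\}$. Then $\mathcal{V}(\mu)=[0,\mu(1-\mu)]$, so the value of (\ref{eqn:P}) is $1/4$ at $\mu=1/2$ and $0$ elsewhere.}

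\subsection{The exact number of signals}

Because $\Delta(X)$ is connected, one more signal can be saved. This is the refinement of Carath\'eodory's theorem that goes back to \citet{Fenchel}, and \citet{DSm} use it for the same purpose. It also follows quickly from Lemma \ref{lem:drop}.

\begin{prop}\label{prop:sharp}
Every point of $\Gr(\mathcal{V})$ is an $(N-1)$-mixture, so Theorem \ref{thm:main} holds with the bound $\abs{X}+n-1$. For any $\abs{X}\ge2$ and $n\ge1$, no smaller bound is valid.
\end{prop}
\begin{proof}${}$
\begin{itemize}
\item Upper bound: Suppose $b\in\Gr(\mathcal{V})$ is not an $(N-1)$-mixture. Let $T$ be the set of tuples $(\nu_1,\dots,\nu_N)\in\Delta(X)^N$ for which $b$ is a mixture of the $\Phi(\nu_j)$. It is non-empty by Lemma \ref{lem:main}, and closed because the weights range over a compact set. At a tuple in $T$, the matrix $A$ with columns $\Phi(\nu_j)$ is invertible by Lemma \ref{lem:drop}, and $p=A^{-1}b$ has only positive entries. Both properties persist at nearby tuples, and adding up the first $\abs{X}$ coordinates of $Ap=b$ gives $\sum p_j=1$ there as well. So $T$ is also open, and by connectedness $T=\Delta(X)^N$. But $A$ is singular when $\nu_1=\nu_2$, a contradiction.
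\item Lower bound: Let $Z$ consist of the $\abs{X}$ vertices of $\Delta(X)$ and $n-1$ other distinct beliefs $\eta_1,\dots,\eta_{n-1}$. For $i<n$, choose a continuous $V^i$ equal to $1$ at $\eta_i$ and to $0$ on the rest of $Z$. Let $V^n$ be the distance to $Z$. Let $P_0$ be uniform on $Z$, with mean $\mu$, and put $D(\mu)=\{E_{P_0}[V]\}$. A feasible $P$ has $E_P[V^n]=0$, so it is carried by $Z$. Then $E_P[V^i]$ determines its mass at $\eta_i$, and $E_P[\nu]=\mu$ determines its masses at the vertices. So $P=P_0$, which has $\abs{X}+n-1$ atoms.\qedhere
\end{itemize}
\end{proof}

\section{Applications}\label{sec:app}

Both problems below are taken from \citet[Section 4]{Zhong}. Additive bounds for closely related problems are in \citet{LT} and \citet{DSk}.

\subsection{Costly information acquisition}

An agent maximizes $E_P[U]-g\left(H(\mu)-E_P[H]\right)$ subject to $E_P[\nu]=\mu$. Here $H$ is entropy, and the decision value $U$ and the cost $g$ are continuous. This is (\ref{eqn:P}) with $V=(U,H)$ and $D(\mu)=\mathbb{R}^2$. By Proposition \ref{prop:sharp}, some optimal experiment has at most $\abs{X}+1$ signals.

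\subsection{Screening with information}

A sender offers an experiment $P_\theta$ with mean $\mu$ to each type $\theta=1,\dots,M$. Type $\theta$ has probability $\pi_\theta$ and a continuous value $U_\theta$, and gives the sender a continuous value $R_\theta$. The sender maximizes $\sum\pi_\theta E_{P_\theta}[R_\theta]$ subject to $E_{P_\theta}[U_\theta]\ge E_{P_{\theta'}}[U_\theta]$ for all $\theta,\theta'$.

Each $P_\theta$ matters only through the expectation of $(R_\theta,U_1,\dots,U_M)$, which ranges over a compact set by Lemma \ref{lem:main}. The constraints are closed, and the uninformative menu satisfies them, so an optimal menu exists. By Proposition \ref{prop:sharp}, $\abs{X}+M$ signals per type suffice, in place of $(M+2)\abs{X}$.

\section{Conclusion}

The outcomes of $\abs{X}+n$ signals form a compact set that is stable under mixing in one more posterior. A variance computation shows that such a set contains the outcome of every information structure. This gives existence and finite support together, and the facial bound and continuity in the prior then need only finitely many weights.

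\appendix
\section{Theorems used in proof}

Apart from linearity and monotonicity of expectation, the proof of Theorem \ref{thm:main} relies on two facts.
\begin{itemize}
\item Any $N+1$ vectors in $\mathbb{R}^N$ are linearly dependent.
\item A continuous image of a compact set is compact. In particular, a continuous real function on a non-empty compact set attains its maximum and its minimum.
\end{itemize}

\end{document}
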